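# Fitting the signal variance doubles the dimension: sharp inference regret for Bayesian optimization with random exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Hong and Lee bound the inference regret of Bayesian optimization (BO) with forced exploration when the surrogate is specified in advance. In practice, its signal variance is usually fitted by marginal likelihood. We show that the best rate in their analysis then becomes a lower bound. For a Matérn-$\nu$ kernel in dimension $d$, the $\epsilon$-greedy versions of expected improvement, GP-UCB and Thompson sampling have worst-case inference regret of exact order $T^{-\nu/(2\nu+2d)}$. This is the minimax rate for dimension $2d$, although $\epsilon$-greedy expected improvement with fitted parameters is nearly minimax without noise. For decaying exploration, a GP-UCB example matches their bound at every polynomial decay rate for which the bound vanishes. At the critical rate, it fails on a fixed smooth objective despite making order $T^{d/(2\nu+2d)}$ uniform queries.

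## 1 Introduction

Bayesian optimization uses a Gaussian process (GP) surrogate both to choose queries and to recommend a final point. The suboptimality of that point is the *inference regret*. For objectives of bounded norm in the Matérn reproducing kernel Hilbert space (RKHS), its minimax order under Gaussian noise is $T^{-\nu/(2\nu+d)}$, up to logarithms [10, 13].

Kim, Hong and Lee [7] protect an arbitrary acquisition rule by mixing in exploration queries, $e_T$ of them in expectation. Their strongest Matérn guarantee, in their Remark 6, sets the nugget to $T^{d/(2\nu+2d)}$ and gives

$$
\tilde{\mathcal O}\Big(T^{\frac{d\nu}{2(\nu+d)(2\nu+d)}}\,e_T^{-\frac{\nu}{2\nu+d}}\Big). \tag{1}
$$

This is polynomially slower than the minimax rate even when $e_T\asymp T$. The large nugget is chosen to balance a worst-case confidence bound, so one might expect the loss to disappear for ordinary acquisition rules and a surrogate fitted to the data.

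The noiseless theory encourages this expectation. Bull [3, Theorems 3 and 5] showed that expected improvement with maximum likelihood parameters can fail to converge, but that $\epsilon$-greedy exploration restores the minimax rate up to logarithms. With noise, guarantees for unknown hyperparameters have been obtained by modifying the estimation procedure [2, 17] or by assuming that the objective is drawn from the GP [15].

Nonadaptive regression suggests otherwise. The order of the likelihood-tuned smoothing parameter is known there [12, 14], and tuning for integrated error conflicts with pointwise accuracy [4; 8, Section 2.3]. These results do not settle the question for BO. An acquisition rule changes the likelihood through its queries, and it can correct an oversmoothed peak by sampling it.

**This work.** We analyze uniform random exploration with a signal variance fitted by marginal likelihood. Under constant exploration, the fit selects the nugget behind (1), up to constants. We then construct a peak that standard acquisition rules never revisit, which turns (1) into a lower bound.

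**Contributions.**

- **The fitted nugget.** Under constant exploration, it has order $T^{d/(2\nu+2d)}$ for every nonzero objective and every adaptive acquisition rule.
- **An exact rate for $\epsilon$-greedy BO.** For all $\nu$ and $d$, standard acquisition rules have worst-case inference regret $\Theta(T^{-\nu/(2\nu+2d)})$, with no logarithmic gap.
- **Sharpness for decaying exploration.** GP-UCB can inflate the fitted nugget through its own queries. It then suffers the rate (1), and it is inconsistent at the budget where (1) stops vanishing.

## 2 Background

### 2.1 Problem Statement

Let $\mathcal X=[0,1]^d$, and let $k$ be a Matérn kernel with smoothness $\nu>0$, lengthscale $\ell$ and $k(x,x)=1$. Write $\mathcal H$ for its RKHS on $\mathbb R^d$ and $\|\cdot\|$ for the norm. We maximize $f\in\mathcal H$ over $\mathcal X$ from observations $y_i=f(x_i)+\epsilon_i$.

The noise is i.i.d. and $R$-sub-Gaussian. We choose units in which the surrogate's noise variance is one, and assume $R\le1$. This includes correctly specified Gaussian noise.

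### 2.2 Gaussian Processes with a Fitted Signal Variance

The surrogate prior is $\mathrm{GP}(0,\lambda^{-1}k)$, so the nugget $\lambda$ is the reciprocal of the signal variance. With kernel matrix $K_{tt}$, kernel vector $k_t(x)$ and data vector $Y_t$, the posterior mean and variance are

$$
\mu_{t,\lambda}(x)=k_t(x)^\top(K_{tt}+\lambda I)^{-1}Y_t,\qquad
s^2_{t,\lambda}(x)=\lambda^{-1}\big[1-k_t(x)^\top(K_{tt}+\lambda I)^{-1}k_t(x)\big].
$$

The *fitted nugget* $\hat\lambda_t$ is any minimizer over $[1,\infty]$ of

$$
\mathcal L_t(\lambda)=D_t(\lambda)+Y_t^\top(I+K_{tt}/\lambda)^{-1}Y_t,\qquad D_t(\lambda)=\log\det(I+K_{tt}/\lambda).
$$

Up to an additive constant, $\mathcal L_t$ is twice the negative log marginal likelihood.

### 2.3 Bayesian Optimization with Random Exploration

Following [7], round $t$ queries a uniform point of $\mathcal X$ with probability

$$
p_t=\min\{1,p_0t^{-\alpha}\},\qquad p_0>0,\quad \alpha\ge0,
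$$

and otherwise uses the acquisition rule. The coin flips, uniform points and noise are mutually independent. The exploration budget is $e_t=\sum_{i\le t}p_i$, and $\alpha=0$ gives $\epsilon$-greedy BO.

### 2.4 Evaluation Metric

Let $I_T(\lambda)=\max_{\mathcal X}f-f(\hat x)$, where $\hat x$ maximizes $\mu_{T,\lambda}$ over $\mathcal X$. Our main object is $I_T=I_T(\hat\lambda_T)$. Define

$$
\Lambda_t=t^{\frac d{2\nu+2d}},\qquad \alpha_*=\frac{2\nu+d}{2\nu+2d},\qquad h_t=(\Lambda_t/e_t)^{\frac1{2\nu+d}}.
$$

The rate in (1) is $h_T^\nu$, and it vanishes exactly when $\alpha<\alpha_*$.

## 3 Likelihood Fitting under Adaptive Queries

### 3.1 The Fitted Nugget

The likelihood trades the complexity term $D_t(\lambda)$ against a fitting cost of about $\lambda\|f\|^2$. For a uniform design these balance at $\Lambda_t$. Under constant exploration, adaptive queries cannot move the balance.

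**Proposition 1 (Order of the fitted nugget).** *Let $\alpha=0$ and $\|f\|\le B$. For any acquisition rule, $\hat\lambda_t\ge c\Lambda_t$ with probability $1-\mathcal O(t^{-2})$. If $\sup_{\mathcal X}|f|\ge m_0>0$, then also $\hat\lambda_t\le C\Lambda_t$ with this probability. The constants depend on $f$ only through $B$ and $m_0$.*

### 3.2 Acquisition Rules

Our lower bounds concern rules that rely on the fitted posterior. Round $t+1$ uses $\lambda=\hat\lambda_{r(t)}$, where the last refitting time $r(t)\in[t/2,t]$ is deterministic. Write $\mu$ and $s$ for the resulting posterior mean and standard deviation at time $t$, and put $\bar s=\sup_{\mathcal X}s$.

**Assumption 1.** There is $q\ge0$ such that, for all large $t$ and whenever $\lambda<\infty$, an acquisition query satisfies

$$
\mu(x_{t+1})\ge\max_{\mathcal X}\mu-(\log t)^q\,\bar s
$$

with conditional probability at least $1-t^{-2}$.

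**Proposition 2 (Standard rules).** *Assumption 1 holds for:*

- *GP-UCB, which maximizes $\mu+\beta_ts$, with $\beta_t\ge0$ at most polylogarithmic;*
- *Thompson sampling with at most polylogarithmic variance inflation;*
- *expected improvement with any incumbent at most $\max_{\mathcal X}\mu$, such as the best posterior mean at a queried point.*

### 3.3 A Hard Objective

As in Bull's counterexample [3], we place a plateau beside a hidden peak. Here the peak must stay hidden while exploration keeps sampling it.

Fix $\psi\in C_c^\infty(B(0,1/16))$ with $0\le\psi\le1=\psi(0)$ and Fourier transform $\hat\psi\ge0$. The normalized self-convolution of a nonnegative even bump has these properties. Let

$$
z=(3/4,\dots,3/4),\qquad U=B(z,3/16),\qquad P=[0,1/4)^d,\qquad \psi_a=\psi((\cdot-z)/a).
$$

Fix $\varphi\in C_c^\infty(\mathbb R^d)$ with values in $[0,1]$, equal to one on $P$ and zero on $U$. Put $\eta=\min\{\nu,d\}/6$ and $S=\sum_{j\ge0}2^{-j(\nu+\eta)}$. For $0<w\le1$, define

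$$
\Psi=\sum_{j\ge0}2^{-j(\nu+\eta)}\psi_{2^{-j}}+2w^\nu\psi_w,\qquad f_w=A\big[\Psi+(S+w^\nu)\varphi\big]. \tag{2}
$$

Since $\|\psi_a\|\le Ca^{-\nu}$ for $a\le1$, a fixed small $A>0$ gives $\|f_w\|\le B$ for every $w$. The plateau has height $m=A(S+w^\nu)$, and every point outside $U$ has regret at least $Aw^\nu$.

The nested bumps ensure that smoothing at any bandwidth $h\gg w$ pushes the peak below the plateau by order $h^{\nu+\eta}$. The fitted posterior standard deviation is polynomially smaller than this margin.

## 4 Inference Regret Bounds

We first record the upper bound that the examples will match.

**Theorem 3 (Upper bound).** *Let $\alpha<\alpha_*$ and $\|f\|\le B$. For any acquisition rule, with probability $1-\mathcal O(T^{-2})$,*

$$
I_T(\max\{\hat\lambda_T,\Lambda_T\})\le Ch_T^\nu .
$$

*If $\alpha=0$, the same bound holds for $I_T$.*

**Theorem 4 (Exact rate under constant exploration).** *Let $\alpha=0$ and suppose Assumption 1 holds. For every $\nu>0$, $d\ge1$, $B>0$ and $p_0>0$, as $T\to\infty$,*

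$$
\sup_{\|f\|\le B}\mathbb E\,I_T\asymp T^{-\frac{\nu}{2\nu+2d}}.
$$

**Remark 1 (The cost of fitting).** Accuracy $\varepsilon$ requires order $\varepsilon^{-2-2d/\nu}$ evaluations, against the minimax order $\varepsilon^{-2-d/\nu}$. The data would permit the faster rate up to logarithms: use only the exploration points, with a fixed nugget and the nonadaptive confidence bound of [13].

When exploration decays, the uniform queries alone are too few to force a nugget of order $\Lambda_T$. The next theorem rests on the fact that GP-UCB supplies the missing complexity itself, by spreading its queries over the plateau.

**Theorem 5 (Decaying exploration).** *Let $R<1$. Run GP-UCB with $\beta_t=(\log t)^q$ for some $q>1/2$, refitting at powers of two.*

*(a) If $0<\alpha<\alpha_*$, then for every $B>0$ and all large $T$,*

$$
\sup_{\|f\|\le B}\mathbb E\,I_T\ \ge\ c\,T^{\frac{d\nu}{2(\nu+d)(2\nu+d)}}\,e_T^{-\frac\nu{2\nu+d}}.
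$$

*(b) If $\alpha=\alpha_*$, then for every sufficiently large $p_0$ there is $f\in C_c^\infty(\mathbb R^d)$ with*

$$
\mathbb P(I_T\ge1\text{ for all large }T)>0.
$$

*Both statements also hold for $I_T(\max\{\hat\lambda_T,\Lambda_T\})$. For that recommendation, (a) matches Theorem 3.*

**Remark 2 (A polynomial budget can fail).** In part (b), $e_T\asymp T^{d/(2\nu+2d)}$, and the exponent approaches $1/2$ as $d/\nu$ grows. The queries are dense and the peak is evaluated polynomially often, yet it is not recommended.

**Remark 3 (Initial designs).** The proofs condition on an initial run of $n_0$ uniform queries, with $n_0$ independent of $T$. If the algorithm starts with such a design, the lower bounds hold with probability tending to one as $n_0$ grows through powers of two.

## 5 Conclusion

With a likelihood-fitted signal variance, the rate (1) is exact for standard $\epsilon$-greedy BO, and its dependence on the exploration budget cannot be improved.

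The results concern a surrogate with fixed lengthscale and noise variance. They do not cover the experiments of [7], which fix the signal variance. Theorem 5 also requires the surrogate to overstate the noise, by any fixed factor. We leave open its extension to $R=1$ and to $\alpha>\alpha_*$, and whether Theorem 3 holds for $I_T$ itself when $\alpha>0$.

## A Background and Notations

Put $\tau=\nu+d/2$, $\theta=d/(2\tau)$ and $b_t=t^{-1/(2\nu+2d)}$. Then

$$
\Lambda_t=b_t^{-d}=tb_t^{2\tau}=(t/\Lambda_t)^\theta,\qquad h_t\ge b_t .
$$

The space $\mathcal H$ is the Sobolev space $H^\tau(\mathbb R^d)$, with $\|g\|^2=(2\pi)^{-d}\int\omega|\hat g|^2$ and $\omega(\xi)=c_k(2\nu/\ell^2+|\xi|^2)^\tau$. Write

$$
\|g\|_t^2=\sum_{i\le t}g(x_i)^2,\qquad \|g\|^2_{t,\lambda}=\lambda\|g\|^2+\|g\|_t^2,\qquad \langle\epsilon,g\rangle_t=\sum_{i\le t}\epsilon_ig(x_i).
$$

The mean $\mu=\mu_{t,\lambda}$ minimizes $\lambda\|g\|^2+\sum_i(y_i-g(x_i))^2$, and the minimum is the quadratic term of $\mathcal L_t$. From now on we subtract $\sum_{i\le t}\epsilon_i^2$ from $\mathcal L_t$, which leaves its minimizers unchanged. With $u=\mu-f$, the standard ridge regression identities read

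$$
\lambda\langle\mu,g\rangle+\sum_{i\le t}u(x_i)g(x_i)=\langle\epsilon,g\rangle_t\qquad(g\in\mathcal H), \tag{3}
$$

$$
\mathcal L_t(\lambda)-D_t(\lambda)=\lambda\|\mu\|^2+\|u\|_t^2-2\langle\epsilon,u\rangle_t=\lambda\|f\|^2-\|u\|_{t,\lambda}^2, \tag{4}
$$

$$
s_{t,\lambda}(x)=\sup\{g(x):\|g\|_{t,\lambda}\le1\}. \tag{5}
$$

At $\lambda=\infty$ we have $\mu=0$, and the first equality in (4) holds with $\lambda\|\mu\|^2=0$.

**Conventions.** Throughout, $t$ is large and $e_t\ge\Lambda_t$. An event is *likely* if it fails with probability $\mathcal O(t^{-2})$, uniformly over the objectives considered.

For the lower bounds we condition on the first $n_0$ rounds being exploration rounds. This sets $p_t=1$ for $t\le n_0$, and $e_t,h_t$ then refer to the modified schedule. The bound $e_t\ge\min\{t,p_0t^{1-\alpha}\}$ still holds. The constants $c,C$ in the lemmas depend on neither $n_0$ nor $p_0$, and the failure probabilities are uniform in $n_0$.

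**Full cubes.** Dyadic cubes of a given side $a$ are taken to partition $\mathcal X$. For such a cube $Q$, let $\psi_Q$ be $\psi$ scaled by $a$ and centered in $Q$. Then

$$
\Big\|\sum_Qc_Q\psi_Q\Big\|^2\le Ca^{-2\nu}\sum_Qc_Q^2. \tag{6}
$$

The corresponding bounds at integer Sobolev orders follow from disjointness of the supports, and (6) follows by interpolation.

Split each $Q$ into $L^d$ equal subcubes, where $L$ is a fixed power of two. Take $L$ so large that $\psi_Q\ge1/2$ on some subcube, and that each polynomial $\pi$ of degree less than $\tau$ satisfies $|\pi|\ge\frac12\sup_Q|\pi|$ on some subcube. Markov's polynomial inequality allows this. Call $Q$ *$n$-full* if each subcube $Q'$ contains at least $n|Q'|$ queries.

**Lemma 1 (Design bounds).**

*(a) Every design satisfies $D_t(\lambda)\le C(t/\lambda)^\theta$.*

*(b) If $\mathcal Q$ is a family of $n$-full cubes of side $a$, then*

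$$
\sum_{Q\in\mathcal Q}\sup_Qg^2\le C\Big(a^{2\nu}\|g\|^2+\frac{\|g\|_t^2}{na^d}\Big),\qquad D_t(\lambda)\ge\#\mathcal Q\cdot\log\Big(1+\frac{cna^{2\tau}}\lambda\Big).
$$

*(c) The $j$th eigenvalue of $k$ on $L^2(\mathcal X)$ is at least $cj^{-1/\theta}$.*

*Proof.* Let $\pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $\tau$. The Bramble–Hilbert lemma, including fractional orders [6], and Sobolev embedding give $\sup_Q|g-\pi_Qg|\le Ca^\nu|g|_{H^\tau(Q)}$. Summing the squared seminorms,

$$
\sum_Q\sup_Q|g-\pi_Qg|^2\le Ca^{2\nu}\|g\|^2. \tag{7}
$$

(a) The nonzero eigenvalues $\gamma_j$ of $K_{tt}$ are those of the form $\|\cdot\|_t^2$ on $\mathcal H$. The subspace where every $\pi_Qg$ vanishes has codimension at most $Ca^{-d}$. By (7), the trace of the form on this subspace is at most $Cta^{2\nu}$. Interlacing gives $\sum_{j>Ca^{-d}}\gamma_j\le Cta^{2\nu}$. Together with $\gamma_1\le t$, this yields $\gamma_j\le Ctj^{-1/\theta}$. Now compare $\sum_j\log(1+\gamma_j/\lambda)$ with an integral.

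(b) In one subcube of $Q$, every query $x_i$ satisfies $\sup_Q|g|\le3\sup_Q|g-\pi_Qg|+2|g(x_i)|$. Square, average over those queries, and apply (7). For the second bound, (6) gives $\|g\|_t^2\ge cna^{2\tau}\|g\|^2$ on the span of the $\psi_Q$, $Q\in\mathcal Q$. Apply the min-max principle.

(c) On the span of all $a^{-d}$ bumps, $\|g\|^2_{L^2(\mathcal X)}\ge ca^{2\tau}\|g\|^2$. Apply min-max again. ∎

**Lemma 2 (Self-normalized bound [1, 16]).** *For fixed $\lambda>0$ and any adaptive design, with probability at least $1-\delta$, all $g\in\mathcal H$ satisfy*

$$
|\langle\epsilon,g\rangle_t|\le R\sqrt{D_t(\lambda)+2\log(1/\delta)}\ \|g\|_{t,\lambda}.
$$

Let $M_t$ count the exploration queries up to time $t$. The following events are likely.

- **(E1)** We have $e_t/2\le M_t\le2e_t$. Every dyadic cube $Q$ with $e_t|Q|\ge\log^2t$ contains at least $e_t|Q|/2$ exploration queries.
- **(E2)** For all finite $\lambda\ge1$ and all $g\in\mathcal H$, $\ |\langle\epsilon,g\rangle_t|\le\big(R\sqrt{D_t(\lambda)}+2\sqrt{\Lambda_t}\big)\|g\|_{t,\lambda}$.

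Chernoff's bound gives (E1). For (E2), apply Lemma 2 with $\delta=e^{-\Lambda_t}$ on the grid $\lambda=e^{j/t}$, $0\le j\le\lceil t\log t\rceil$. Rounding $\lambda$ down to the grid decreases $\|g\|_{t,\lambda}$ and increases $D_t$ by at most one. This includes values beyond the grid, since $D_t(t)\le1$.

**Lemma 3 (Global error bounds).** *Suppose $\|f\|\le B$ and (E1), (E2) hold.*

*(a) For $1\le\lambda\le e_t$ and $g\in\mathcal H$,*

$$
\|g\|^2_{L^\infty(\mathcal X)}\le C\lambda^{-1}(\lambda/e_t)^{1-\theta}\|g\|^2_{t,\lambda},\qquad\|g\|^2_{L^2(\mathcal X)}\le Ce_t^{-1}\|g\|_{t,\lambda}^2 .
$$

*(b) We have $\|u\|_{t,\lambda}\le R\sqrt{D_t(\lambda)}+2\sqrt{\Lambda_t}+B\sqrt\lambda$. In particular, if $\lambda\asymp\Lambda_t$, then*

$$
\|u\|_{t,\lambda}^2+|\mathcal L_t(\lambda)|\le C\Lambda_t,\quad \|u\|_{L^\infty(\mathcal X)}\le Ch_t^\nu,\quad\|u\|_{L^2(\mathcal X)}\le Ch_t^\tau,\quad\bar s\le C\Lambda_t^{-1/2}h_t^\nu. \tag{8}
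$$

*(c) If $\hat\lambda_t\ge\Lambda_t$, then $\|\mu_{t,\hat\lambda_t}-f\|_{L^\infty(\mathcal X)}\le Ch_t^\nu$. If $\sup_{\mathcal X}|f|\ge m_0>0$ and $h_t$ is sufficiently small, then $\hat\lambda_t\le C_1\Lambda_t$.*

*Proof.* (a) By (E1), all cubes of a dyadic side $a\asymp(\lambda/e_t)^{1/(2\tau)}$ are $e_t/2$-full. Lemma 1(b) gives $\sum_Q\sup_Qg^2\le Ca^{2\nu}\lambda^{-1}\|g\|^2_{t,\lambda}$, which implies both bounds.

(b) Taking $g=u$ in (3) gives $\|u\|^2_{t,\lambda}=\langle\epsilon,u\rangle_t-\lambda\langle f,u\rangle$. Apply (E2). Then (8) follows from Lemma 1(a), part (a), (4) and (5).

(c) Suppose $\lambda=\hat\lambda_t\ge\Lambda_t$, and put $X=\lambda\|\mu\|^2+\|u\|_t^2$. Since $\mathcal L_t(\hat\lambda_t)\le\mathcal L_t(\Lambda_t)\le C\Lambda_t$, identity (4) and (E2) at $\Lambda_t$ give

$$
X\le C\Lambda_t+C\sqrt{\Lambda_t}\,\|u\|_{t,\Lambda_t}.
$$

Also $\|u\|^2_{t,\Lambda_t}\le2X+2B^2\Lambda_t$. Hence $X$ and $\|u\|^2_{t,\Lambda_t}$ are at most $C\Lambda_t$, and part (a) gives the first claim. If $Ch_t^\nu\le m_0/2$, then $\|\mu\|\ge\sup_{\mathcal X}|\mu|\ge m_0/2$. Thus $\hat\lambda_t$ is finite and at most $4X/m_0^2$. ∎

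## B Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* The upper bound is Lemma 3(c). For the lower bound, we adapt the small-prior-mass argument used for posterior lower bounds [5].

Fix $\lambda\in[1,\Lambda_t]$ and set $N=(t/\lambda)^\theta\ge\Lambda_t$. Here $e_t\asymp t$. On (E1) and (E2), Lemma 3 and (5) give $\|u\|^2_{L^2(\mathcal X)}+\bar s^2\le C_0N/t$. By Markov's inequality, the posterior therefore gives mass at least $1/2$ to the deterministic set

$$
\mathcal A=\{F:\|F-f\|^2_{L^2(\mathcal X)}\le2C_0N/t\}.
$$

Let $\Pi$ be the prior and let $J=\lfloor c_0N\rfloor$. Anderson's inequality, the Karhunen–Loève expansion and Lemma 1(c) give

$$
\Pi(\mathcal A)\le\mathbb P\big(\chi^2_J\le CJ(J/N)^{1/\theta-1}\big)\le\mathbb P(\chi^2_J\le J/2)\le e^{-J/16},
$$

provided the constant $c_0$ is small.

For each fixed $F$, the ratio $\mathcal R(F)=\exp(\langle\epsilon,F-f\rangle_t-\frac12\|F-f\|_t^2)$ has expectation at most one under any adaptive design. Hence $\int_{\mathcal A}\mathcal R\,d\Pi\le e^{-J/32}$, except with probability $e^{-J/32}$. On these events, Bayes' formula gives

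$$
e^{-\mathcal L_t(\lambda)/2}=\int\mathcal R\,d\Pi\le2\int_{\mathcal A}\mathcal R\,d\Pi\le2e^{-J/32}.
$$

Take a union bound over the grid points $e^{j/t}\le\Lambda_t$. Rounding $\lambda$ down to the grid increases $\mathcal L_t$ by at most one, because its quadratic term increases with $\lambda$. It is therefore likely that

$$
\mathcal L_t(\lambda)\ge c(t/\lambda)^\theta\qquad\text{for all }\lambda\in[1,\Lambda_t].
$$

Comparison with $\mathcal L_t(\Lambda_t)\le C(t/\Lambda_t)^\theta$ gives $\hat\lambda_t\ge c\Lambda_t$. ∎

*Proof of Theorem 3.* Use $I_T(\lambda)\le2\|\mu_{T,\lambda}-f\|_{L^\infty(\mathcal X)}$. If $\hat\lambda_T\ge\Lambda_T$, apply Lemma 3(c). Otherwise apply (8) at $\Lambda_T$. When $\alpha=0$, Proposition 1 also allows (8) to be applied at $\hat\lambda_T$. ∎

## C Proof of Proposition 2

The claim for GP-UCB is immediate. For the other rules, testing (5) with $k(x,\cdot)$ gives

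$$
(\lambda+t)^{-1}\le s^2(x)\le\lambda^{-1},\qquad\text{so}\qquad s(x)\ge\bar s/\sqrt{1+t}.
$$

Thompson sampling maximizes $\mu+\beta_tG$, where $G$ is a centered posterior draw. It loses at most $2\beta_t\sup|G|$ in posterior mean. The process $G/\bar s$ has variance at most one. Conditioning reduces variances, so its increments have variance at most $C(1+t)|x-x'|^{\min\{\nu,1\}}$. Dudley's bound and Gaussian concentration give $\sup|G|\le C\bar s\sqrt{\log t}$ with probability at least $1-t^{-2}$.

For expected improvement, let $y(x)$ be $\mu(x)$ minus the incumbent, and let $y_*=\max y\ge0$. Then

$$
\mathrm{EI}(x)\le y(x)_++\frac{\bar s}{\sqrt{2\pi}}e^{-y(x)^2/(2\bar s^2)},\qquad\max\mathrm{EI}\ge\max\Big\{y_*,\frac{\bar s}{\sqrt{2\pi(1+t)}}\Big\}.
$$

Suppose $y(x)<y_*-(1+\sqrt{\log(1+t)})\bar s$. If $y_*\ge\bar s$, then $\mathrm{EI}(x)<y_*$. Otherwise $y(x)<-\bar s\sqrt{\log(1+t)}$, so $\mathrm{EI}(x)<\bar s/\sqrt{2\pi(1+t)}$. In either case $x$ is not selected. ∎

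## D Proof of Theorem 4

Near the peak, we compare the posterior mean with an equivalent-kernel smoother in the sense of Silverman [9]. The queries outside $U$ may be arbitrary.

For $0<h\le1$, define $W_h$ by $\hat W_h=(1+h^{2\tau}\omega)^{-1}$, and put $W_{h,x}=W_h(\cdot-x)$. Fourier inversion gives

$$
g(x)=h^{2\tau}\langle g,W_{h,x}\rangle+\int gW_{h,x}. \tag{9}
$$

Since $\hat W_h\le C(1+|h\xi|)^{-2\tau}$, we also have

$$
\|W_h\|_\infty\le Ch^{-d},\qquad\|W_h\|_{H^\sigma}\le Ch^{-d/2-\sigma}\quad(0\le\sigma\le\tau). \tag{10}
$$

Fix $\chi\in C_c^\infty(U)$ with values in $[0,1]$, equal to one on $B(z,1/8)$. Put $\tau'=(d+\nu)/2$ and $n=M_t$. Let $Z_1,\dots,Z_n$ be the exploration points and $\zeta_1,\dots,\zeta_n$ their noise terms. Two further events are likely.

- **(E3)** For all $g\in H^{\tau'}$,
$$\Big|\frac1n\sum_jg(Z_j)-\int_{\mathcal X}g\Big|\le\frac{\log n}{\sqrt n}\|g\|_{H^{\tau'}}.$$
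- **(E4)** For all $x\in\mathcal X$ and $h\in[1/n,1]$,
$$\Big|\frac1n\sum_j\zeta_j(\chi W_{h,x})(Z_j)\Big|\le\frac{\log n}{\sqrt n}\Big(1+\frac1n\sum_jW_{h,x}(Z_j)^2\Big)^{1/2}.$$

Point evaluations on $H^{\tau'}$ are uniformly bounded. Hoeffding's inequality in Hilbert space [11] thus bounds the conditional failure probability of (E3) by $2e^{-c\log^2n}$.

For (E4), condition on the exploration rounds and points. The $\zeta_j$ remain independent and sub-Gaussian. For fixed $(h,x)$, half the stated bound fails with probability at most $2e^{-(\log n)^2/8}$. The map $(h,x)\mapsto W_{h,x}$ is Hölder continuous into $L^\infty$, with a constant polynomial in $n$. A net of polynomial size, together with the likely bound $\max_j|\zeta_j|\le n$, proves (E4).

**Lemma 4 (Local approximation).** *Let $f=f_w$ and $\lambda\asymp\Lambda_t$. Suppose (E1)–(E4) hold, $h_t$ is small, and no acquisition query up to time $t$ lies in $U$. With $h=(\lambda/M_t)^{1/(2\tau)}\asymp h_t$,*

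$$
|\mu_{t,\lambda}(x)-A(W_h*\Psi)(x)|\le Ch^{\nu+2\eta}\qquad\text{for }x\in B(z,1/16).
$$

*Proof.* Write $W=W_{h,x}$, $\phi=\chi W$ and $\tilde u=\mu-A\Psi$. On $U$ we have $\tilde u=u$. Apply (9) to $\mu$, and apply (3) to $\phi$ and divide by $n$. Subtracting gives

$$
\begin{aligned}
\mu(x)-A(W_h*\Psi)(x)={}&\Big[h^{2\tau}\langle\mu,W-\phi\rangle+\int\tilde u\,(W-\phi)\Big]\\
&+\Big[\int u\phi-\frac1n\sum_j(u\phi)(Z_j)\Big]+\frac1n\sum_j\zeta_j\phi(Z_j).
\end{aligned}
$$

*First term.* For multi-indices $|\gamma|\ge1$, differentiation gives $|\partial^\gamma\hat W_h(\xi)|\le C_\gamma h^{2\tau}(1+|\xi|)^{2\tau-|\gamma|}$. For a large fixed integer $N$, the function $|y|^{2N}W_h(y)$ therefore has $\mathcal H$-norm at most $Ch^{2\tau}$. The multiplier $(1-\chi(y))|y-x|^{-2N}$ has bounded derivatives of every order, uniformly in $x\in B(z,1/16)$. Hence $\|W-\phi\|\le Ch^{2\tau}$. By (8), $\|\mu\|+\|\tilde u\|\le C$, so the first term is $\mathcal O(h^{2\tau})$.

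*Second term.* By (8), $\|\chi u\|_{L^2}\le Ch^\tau$, $\|\chi u\|_{H^\tau}\le C$ and $\|\chi u\|_\infty\le Ch^\nu$. Interpolation gives $\|\chi u\|_{H^{\tau'}}\le Ch^{\nu/2}$. The Sobolev product inequality

$$
\|g_1g_2\|_{H^{\tau'}}\le C\big(\|g_1\|_\infty\|g_2\|_{H^{\tau'}}+\|g_1\|_{H^{\tau'}}\|g_2\|_\infty\big)
$$

and (10) then give $\|u\phi\|_{H^{\tau'}}\le Ch^{\nu/2-d}$.

Since $\lambda\asymp b_t^{-d}\ge h_t^{-d}$, we have $n=\lambda h^{-2\tau}\ge ch^{-2\nu-2d}$. Thus

$$
n^{-1/2}\log n\le Ch^{\nu+d}\log(1/h). \tag{11}
$$

By (E3), the second term is $\mathcal O(h^{3\nu/2}\log(1/h))$.

*Third term.* We have $\int W^2\le Ch^{-d}$ and $\|W^2\|_{H^{\tau'}}\le Ch^{-2d-\nu/2}$. So (E3) and (11) give $n^{-1}\sum_jW(Z_j)^2\le Ch^{-d}$. By (E4), the third term is $\mathcal O(h^{\nu+d/2}\log(1/h))$.

Each of the three bounds is $\mathcal O(h^{\nu+2\eta})$. ∎

**Lemma 5 (The peak stays hidden).** *In the setting of Lemma 4, there is $c_*>0$ such that, if $w\le c_*h_t$, $h_t$ is sufficiently small and $t$ is sufficiently large, then*

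$$
\sup_U\mu_{t,\lambda}<\max_{\mathcal X}\mu_{t,\lambda}-(\log t)^q\,\bar s .
$$

*Proof.* Both $\hat\psi$ and $\hat W_h$ are nonnegative, so

$$
\sup_x(W_h*\psi_a)(x)\le(2\pi)^{-d}\int\hat W_h(\xi/a)\hat\psi(\xi)\,d\xi\le1.
$$

If $a\le h$, then $\hat W_h(\xi/a)\le(1+c_k|\xi|^{2\tau})^{-1}$, and the bound improves to $1-c$. By (10), we also have $W_h*\psi_w\le C(w/h)^d\le1/2$ when $c_*$ is small. Summing the terms of (2),

$$
A(W_h*\Psi)\le m-ch^{\nu+\eta}.
$$

Lemma 4 now gives $\mu\le m-ch^{\nu+\eta}+Ch^{\nu+2\eta}$ on $B(z,1/16)$. On the rest of $U$ we have $f=0$, so $\mu\le Ch^\nu\le m/2$ by (8).

On the other hand, $f=m$ on $P$, so the $L^2$ bound in (8) gives $\max\mu\ge m-Ch^\tau$. Finally,

$$
(\log t)^q\bar s\le C\Lambda_t^{-1/3}h^\nu\le Ch^{\nu+d/3}.
$$

These last two errors are $\mathcal O(h^{\nu+2\eta})$, so the margin $ch^{\nu+\eta}$ dominates. ∎

*Proof of Theorem 4.* The upper bound follows from Theorem 3 and $I_T\le2B$.

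For the lower bound, condition on the first $n_0$ rounds being exploration rounds. Take $f=f_w$ with

$$
w=c_*\min_{n_0\le t\le T}h_t. \tag{12}
$$

Since $\sup_{\mathcal X} f_w\ge AS$, the constants of Proposition 1 do not depend on $w$. Consider the event that (E1)–(E4), both conclusions of Proposition 1 and the inequality of Assumption 1 hold for all $t\ge n_0/2$. Its probability is $1-\mathcal O(1/n_0)$. Fix $n_0$ large, independently of $T$.

On this event, the nugget used at each time $t\ge n_0$ has order $\Lambda_t$. If $t\le T$ and no acquisition query up to time $t$ lies in $U$, then Lemma 5 and Assumption 1 exclude one at time $t+1$. By induction, none lies in $U$ up to time $T$.

Lemma 5 with $\lambda=\hat\lambda_T$ then places the recommendation outside $U$. Since $h_t\ge b_t\ge b_T$, we get $I_T\ge Aw^\nu\ge cb_T^\nu$. The conditioning event has a positive probability that does not depend on $T$, which proves the claim. ∎

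## E Proof of Theorem 5

Condition again on $n_0$ initial exploration rounds, where $n_0$ is a large power of two. Put $t_j=2^jn_0$. Epoch $j$ consists of rounds $t_j+1,\dots,t_{j+1}$, which all use $\lambda=\hat\lambda_{t_j}$.

**Lemma 6 (Prediction errors).** *Let $\rho_t=(\mu_{t,\lambda}-f)(x_{t+1})$. With probability at least $1-e^{-\Lambda_{t_j}/12}$,*

$$
\sum_{t=t_j}^{t_{j+1}-1}\rho_t^2\le3\big[\mathcal L_{t_{j+1}}(\lambda)-\mathcal L_{t_j}(\lambda)\big]+\Lambda_{t_j}. \tag{13}
$$

*Proof.* The value $\lambda$ is known at time $t_j$. With $s=s_{t,\lambda}(x_{t+1})\le1$, the predictive factorization of the likelihood gives

$$
\Delta_t:=\mathcal L_{t+1}(\lambda)-\mathcal L_t(\lambda)=\log(1+s^2)+\frac{(\epsilon_{t+1}-\rho_t)^2}{1+s^2}-\epsilon_{t+1}^2 .
$$

As a function of $\epsilon=\epsilon_{t+1}$, the quantity $e^{-\Delta_t/4}$ is a multiple of $e^{a\epsilon^2+b\epsilon}$ with $a\ge0$. It is therefore a positive mixture of exponentials, and its conditional expectation is at most its value under standard Gaussian noise.

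That value is the Hellinger affinity of $N(0,1)$ and $N(\rho_t,1+s^2)$, which is at most $e^{-\rho_t^2/(4(2+s^2))}\le e^{-\rho_t^2/12}$. Thus $\exp\sum_t(\rho_t^2/12-\Delta_t/4)$ has expectation at most one. Apply Markov's inequality. ∎

Work on the event that (E1)–(E4) hold for all $t\ge n_0$, that (13) holds in every epoch, and that at least half the rounds of every epoch are acquisition rounds. Since $p_t\to0$, its probability tends to one as $n_0\to\infty$.

*Proof of part (a).* Take $f=f_w$ with $w$ as in (12). Since $\alpha<\alpha_*$, we have $\sup_{t\ge n_0}h_t\to0$ as $n_0\to\infty$. Lemma 3(c) gives $\hat\lambda_t\le C_1\Lambda_t$ for all $t\ge n_0$.

Two constants $A_0$ and $\kappa\le1/2$ will be fixed in Step 3. Primed constants may depend on them, while the unprimed constants in Steps 1–3 do not. We choose $c_*$ and $n_0$ afterwards. Let $a_j$ be the smallest dyadic side with $a_j\ge A_0b_{t_j}$. We prove the following by induction, for $t_j\le T$.

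> **(H$_j$)** No acquisition query up to time $t_j$ lies in $U$. There is a union $G_j\subset P$ of cubes of side $a_j$, each $\kappa t_j$-full at time $t_j$, with $|P\setminus G_j|\le C'\sum_{i<j}\beta_{t_i}^{-2}$.

Because $q>1/2$, the sum $\sum_i\beta_{t_i}^{-2}$ tends to zero as $n_0\to\infty$. Hence (H$_j$) implies $|G_j|\ge|P|/2$. Event (E1) gives (H$_0$) with $G_0=P$. Assume (H$_j$), and write $n=t_j$.

*Step 1: coverage forces a large nugget.* For $n\le t\le2n$, Lemma 1(b) gives

$$
D_t(\lambda)\ge c'\Lambda_t\log(1+c'\Lambda_t/\lambda)\qquad\text{for all }\lambda.
$$

If $\hat\lambda_t\le\Lambda_t$, then (4) and Lemma 3(b) give

$$
C\Lambda_t\ge\mathcal L_t(\hat\lambda_t)\ge D_t(\hat\lambda_t)-\Big(R\sqrt{D_t(\hat\lambda_t)}+C\sqrt{\Lambda_t}\Big)^2 .
$$

As $R<1$, this forces $D_t(\hat\lambda_t)\le C\Lambda_t$. In either case,

$$
c'\Lambda_t\le\hat\lambda_t\le C_1\Lambda_t\qquad(n\le t\le2n). \tag{14}
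$$

Lemma 5, applied round by round, keeps acquisition queries out of $U$ up to time $\min\{2n,T\}$. If $2n>T$, the induction is complete. Otherwise we continue.

*Step 2: the variance is small on most of $G_j$.* Put $\lambda=\hat\lambda_n$ and $v^2=(n/\lambda)^\theta/n$. By (14), $v^2\ge cb_n^{2\tau}$. The sum of $\log(1+s^2_{t,\lambda}(x_{t+1}))$ over the epoch is at most $D_{2n}(\lambda)$. Lemma 1(a), (13) and (8) therefore give

$$
\sum_{t=n}^{2n-1}s^2_{t,\lambda}(x_{t+1})\le Cnv^2,\qquad\sum_{t=n}^{2n-1}\rho_t^2\le C'nv^2 .
$$

At least $n/2$ rounds are acquisition rounds, so one of them, say $t+1$, has $s_{t,\lambda}(x_{t+1})\le Cv$ and $|\rho_t|\le C'v$. Its query lies outside $U$, so $f(x_{t+1})\le m$. Since the query maximizes the upper confidence bound and $\beta_t$ is large,

$$
\mu_{t,\lambda}(x)+\beta_ts_{t,\lambda}(x)\le m+C'v+C\beta_tv\le m+C_2\beta_tv\qquad(x\in\mathcal X). \tag{15}
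$$

At this time $t$, Lemma 1(b) and (8) give $\sum_{Q\subset G_j}\sup_Qu^2\le C'b_n^{2\nu}$. Discard the cubes with $\sup_Q|u|>\beta_tv$, and call the remaining set $G_{j+1}$. The discarded volume is at most

$$
C'a_j^db_n^{2\nu}/(\beta_tv)^2\le C'\beta_n^{-2}.
$$

On $G_{j+1}$ we have $\mu_{t,\lambda}\ge m-\beta_tv$. By (15), $s_{t,\lambda}\le(C_2+1)v$ there.

*Step 3: small variance restores coverage.* Let $b=(\lambda/n)^{1/(2\tau)}$, so that $v^{-2}=nb^d=\lambda b^{-2\nu}$. Take a dyadic side $a\in[A_1b,2A_1b)$. Suppose a cube $Q\subset G_{j+1}$ of side $a$ contains $N_Q$ queries at time $t$. Testing (5) at its center with $\psi_Q$ gives

$$
(C_2+1)^{-2}v^{-2}\le\|\psi_Q\|^2_{t,\lambda}\le CA_1^{-2\nu}v^{-2}+N_Q .
$$

For a large fixed $A_1$, it follows that $N_Q\ge c_3na^d$.

Neither $A_1$ nor $c_3$ depends on $A_0$ or $\kappa$. Moreover, $a\le2A_1C_1^{1/(2\tau)}b_n$. We may therefore fix $A_0$ so large that $a\le a_{j+1}/L$, and set $\kappa=\min\{c_3,1\}/2$. Every cube of side $a_{j+1}$ in $G_{j+1}$ is then $\kappa t_{j+1}$-full at time $t_{j+1}$. This proves (H$_{j+1}$).

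At time $T$, (14) shows that both $\hat\lambda_T$ and $\max\{\hat\lambda_T,\Lambda_T\}$ have order $\Lambda_T$. By Lemma 5, both recommendations lie outside $U$ and have regret at least $Aw^\nu$. For $t\le T$ we have $e_t/\Lambda_t\le n_0+Cp_0T^{\alpha_*-\alpha}$. Hence

$$
w^\nu\ge cT^{-\nu(\alpha_*-\alpha)/(2\nu+d)},
$$

which is the stated rate. Removing the conditioning costs a factor independent of $T$. ∎

*Proof of part (b).* Take $f=\varphi+2\psi_w$, with a fixed $w$ to be chosen last. Every point outside $U$ has regret at least one. We regard the data as observations of $\varphi$ with errors $\epsilon_i'=\epsilon_i+2\psi_w(x_i)$, and use $B=\|\varphi\|$ and $m=1$. Suppose for the moment that

$$
\|2\psi_w\|_t^2\le\Lambda_t,\qquad|\langle\epsilon,2\psi_w\rangle_t|\le\tfrac12\|2\psi_w\|_t^2+\Lambda_t . \tag{16}
$$

By Cauchy–Schwarz, (E2) then holds for $\epsilon'$ with $3$ in place of $2$. So Lemma 3 applies to $\varphi$, with constants independent of $w$. Normalizing $\mathcal L_t$ by $\epsilon'$ instead of $\epsilon$ changes it by at most $4\Lambda_t$. Thus (13) still bounds the prediction errors of an epoch by $C'\Lambda_{t_j}$.

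The induction of part (a) now applies, with a simpler substitute for Lemma 5. For $\lambda\asymp\Lambda_t$, (8) gives

$$
\sup_U\mu\le C'h_t^\nu,\qquad\max\mu-\beta_t\bar s\ge1-C'h_t^\nu .
$$

At $\alpha=\alpha_*$ we have $h_t^{2\tau}\le\max\{t^{-\alpha_*},1/p_0\}$, and none of the constants depends on $p_0$. Taking first $p_0$ and then $n_0$ large makes $h_t$ small enough for Lemma 3(c) and ensures $C'h_t^\nu<1/2$. As long as (16) holds, acquisition queries and both recommendations therefore avoid $U$.

It remains to secure (16) for all $t\ge n_0$. By the exponential supermartingale bound, its second inequality fails at time $t$ with probability at most $2e^{-\Lambda_t}$, whatever $w$ is.

For the first inequality, the induction shows that only exploration points contribute. By (E1), $M_t\le C_3\Lambda_t$ for all $t\ge n_0$, where $C_3$ depends on $p_0$ and $n_0$. The fraction of the first $n$ exploration points that lie in $B(z,w)$ is a reverse martingale in $n$, with mean at most $Cw^d$. By Doob's inequality, it stays below $1/(4C_3)$ for all $n$, except with probability $4CC_3w^d$. On that event $\|2\psi_w\|_t^2\le\Lambda_t$.

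Choose $w$ to make this exceptional probability small. With conditional probability as close to one as desired, both recommendations then have regret at least one for every $T\ge n_0$. The conditioning event has positive probability, which completes the proof. ∎
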